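# Hidden Convexity in Counterfactual Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Christensen and Connault (2023) bound a counterfactual as the distribution of latent variables ranges over a divergence neighborhood. Their bounds require a global search over structural parameters, and stopping at a local optimum overstates robustness. We show that this search is a convex problem under a cellwise convexity condition on the model, provided the reference density is log-concave and the divergence is Kullback–Leibler, $\chi^2$, $L^p$, or their hybrid. The condition holds in dynamic discrete choice models with linear payoffs, a known discount factor, and affine or convex normalizations, if actions are binary or ordered or if the shock distribution may vary with the state. It covers both bounds on parameters and baseline welfare, and the lower bound on the welfare gain from a policy. For power divergences we characterize exactly the reference densities that give convexity throughout the class.

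We then allow arbitrary state spaces, assuming bounded payoffs and shock variances. We construct confidence bounds that are valid in finite i.i.d. samples for any independently fitted predictor of choice probabilities, and that converge to the sharp bounds when the predictor is consistent. In the binary and ordered cases, the lower confidence bound on the welfare gain is one convex program whose number of variables does not depend on the state space.

## 1 Introduction

Policy conclusions drawn from structural models usually rest on a convenient distribution for the unobservables. Christensen and Connault (2023), henceforth CC, measure how much this matters. They report the smallest and largest values of a counterfactual over all parameters $\theta$ and distributions $F$ that fit the data, with $F$ within divergence $\delta$ of the researcher's choice $F_*$. At fixed $\theta$, duality reduces the *inner* problem over $F$ to a finite convex program.

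Two obstacles remain. The first is the *outer* problem over $\theta$, which CC describe as typically non-convex and solve from multiple starting values. In a dynamic model $\theta$ includes the value functions, and it has 182 coordinates in their version of Rust (1987). Missing the global optimum gives an interval that is too narrow, so local search can establish that a conclusion is fragile but cannot by itself establish that it is robust. The second obstacle is that covariates must have finite support and the choice probabilities must be estimated at each support point. Even with 90 states, zero cell frequencies lead CC to use probabilities fitted under the distribution being questioned.

This paper removes both obstacles for binary and ordered dynamic choice, and one or the other for larger classes of models. There are three main results.

First, the outer problem is convex whenever the data determine the probabilities of finitely many convex cells in $(u,\theta)$, on each of which the moment equalities are affine and the inequalities and objective are convex (Theorem 2.1). This holds at every radius $\delta$, for log-concave $F_*$ and each of the divergences that CC use. With linear payoffs and a known discount factor, the class includes dynamic binary and ordered choice. It also includes multinomial choice and matching with state- or type-specific shock distributions. For Kullback–Leibler (KL) divergence, convexity throughout the class is equivalent to log-concavity of $F_*$, and there is an analogous equivalence for each $L^p$ divergence (Theorem 2.2).

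Second, the identified set of a binary or ordered dynamic model remains convex on an arbitrary state space, with bounded payoffs and shock variances. The sharp lower bound on a welfare gain is a convex program in which one inequality carries all the information in the data (Theorem 4.1).

Third, that inequality has a sample version which is valid however poorly the choice probabilities are predicted. It gives finite-sample confidence bounds for any number of ordered or unordered actions, and these converge to the sharp bounds under any consistent predictor (Theorem 5.1). No smoothness, positivity of choice probabilities, or constraint qualification is needed. For welfare gains in ordered models, the lower confidence bound is again one convex program (Theorem 5.2).

The idea is to change how two distributions are averaged. The inner problem is convex under mixing, but a mixture of two solutions does not fit the data at the averaged parameter. We instead pair agents who make the same choices under the two solutions, and average their shocks. Choices are then preserved. If the pairing within each cell is by optimal transport, the divergence is convex as well.

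Section 3 records the limits of the argument. Convexity can fail when unordered alternatives share one distribution across states. It does not extend to upper bounds on welfare gains, and we do not cover exact variance normalizations in the convexity results. That section also shows that CC's MPEC shortcut can return the wrong bounds.

**Related literature.** Gu and Russell (2024) and Chen (2026) extend CC's approach to Wasserstein neighborhoods and to serially dependent latent states. Like CC, they apply duality at fixed parameters. The closest antecedents of our convexity results are the linear characterizations of dynamic binary choice by Norets and Tang (2014), for finite states, and Buchholz, Shum, and Xu (2021), for continuous states. Neither has a neighborhood constraint. Pratt's (1981) concavity of the ordered-response likelihood is the static KL case of Theorem 2.1 without further moments.

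The analytic tool is the displacement convexity of McCann (1997). Its connection with log-concave reference measures is developed by Ambrosio, Gigli, and Savaré (2008) and Lott and Villani (2009). The heavier-tailed classes come from Borell (1975); see also Ohta (2016). Our contribution is to apply it cell by cell, so that the data and the Bellman equations are preserved while the parameters move.

Sections 4 and 5 use the duality between values and choice probabilities (Hotz and Miller, 1993; Arcidiacono and Miller, 2011; Chiong, Galichon, and Shum, 2016) and the associated proper scoring rules (Savage, 1971; Blondel, Martins, and Niculae, 2020). Comparing a model with an independently fitted predictor is the idea of universal inference (Wasserman, Ramdas, and Balakrishnan, 2020), which Kaido and Zhang (2025) bring to discrete choice. Their test requires maximizing a restricted likelihood. We use the candidate model's own scoring rule in place of the likelihood, which preserves convexity when $F$ is unknown.

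**Outline.** Section 2 gives the convexity results and Section 3 discusses their scope. Section 4 treats general state spaces, and Section 5 treats estimation and inference. Proofs are in the appendix.

## 2 Convexity of the Outer Problem

### 2.1 Setup

The latent vector $U$ takes values in $\mathbb R^m$, and $F_*$ has a positive continuous density $f_*$. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and convex, with $\phi(1)=0$ and $\phi(x)/x\to\infty$. Write $D(F)=\int\phi(dF/dF_*)\,dF_*$, with $D(F)=\infty$ if $F$ has no density.

The parameter lies in a convex subset $\Theta$ of a Euclidean space. Absorbing the targeted moments into the moment functions, the model and counterfactual are
$$
\mathbb E^F[g_1(U,\theta)]\le 0,\qquad \mathbb E^F[g_2(U,\theta)]=0,\qquad \kappa=\mathbb E^F[k(U,\theta)]. \tag{1}
$$
Call $(\theta,F)$ *feasible* if $\theta\in\Theta$, $D(F)<\infty$, the functions $u,g_1,g_2,k$ are $F$-integrable, and the two restrictions in (1) hold. Optimizing over those $F$ for which $(\theta,F)$ is feasible gives CC's criterion functions:
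$$
\Delta(\theta)=\inf_F D(F),\qquad
\underline K_\delta(\theta)=\inf_{D(F)\le\delta}\mathbb E^F[k(U,\theta)],\qquad
\overline K_\delta(\theta)=\sup_{D(F)\le\delta}\mathbb E^F[k(U,\theta)].
$$
The bounds are $\underline\kappa_\delta=\inf_\theta\underline K_\delta(\theta)$ and $\overline\kappa_\delta=\sup_\theta\overline K_\delta(\theta)$. Throughout, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

Our first assumption concerns the neighborhood. For $y>0$ let $H(y)=y\,(\phi(1/y)-\phi(0))$.

**Assumption Φ.** *For some $r\ge0$:*

*(i) $f_*^{-r/(1+mr)}$ is convex;*

*(ii) $H(y)$ is a convex function of $y^{-r}$.*

*When $r=0$, these powers are replaced by $-\log f_*$ and $-\log y$.*

With $r=0$, part (i) is log-concavity, which holds for Gaussian, logistic, and i.i.d. Gumbel shocks. Part (ii) with $r=0$ holds for all the divergences CC use. To see this, set $z=-\log y$. Then $H=z-1$ for KL, and $H=(e^{(p-1)z}-p)/(p(p-1))$ for $L^p$, which includes $\chi^2$. For their hybrid divergence, $H=z-1$ on $z\le1$ and $H=\sinh(z-1)$ on $z>1$.

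Our second assumption concerns the model.

**Assumption C.** *There are disjoint convex Borel sets $C_1,\dots,C_I\subset\mathbb R^m\times\Theta$, and positive numbers $q_1,\dots,q_I$ summing to one, such that:*

*(i) every feasible $(\theta,F)$ satisfies $F\{u:(u,\theta)\in C_i\}=q_i$ for each $i$;*

*(ii) on each $C_i$, the entries of $g_2$ are affine in $(u,\theta)$, while $k$ and the entries of $g_1$ are convex in $(u,\theta)$.*

The functions may jump between cells, so indicators of choices are allowed. So are the normalizations $\mathbb E^F[U]=0$ and $\mathbb E^F[U_j^2]\le\sigma^2$.

**Example 2.1 (Dynamic binary and ordered choice).** There are finitely many states $s$ and actions $d\in\{0,\dots,J\}$. Action $d$ pays $\pi_d(s)'\theta_\pi+a_d'U$ and has transition matrix $M_d$. The loadings $a_d$ are known and distinct, and the discount factor $\beta\in[0,1)$ is known. A policy replaces $(\pi,M)$ by $(\tilde\pi,\tilde M)$.

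Let $\theta=(\theta_\pi,v,\tilde v)$, with $v$ and $\tilde v$ unrestricted. Put $w_d(s)=\pi_d(s)'\theta_\pi+\beta M_dv(s)$, and define $\tilde w_d(s)$ likewise. The moments match the observed conditional choice probabilities (CCPs) and impose
$$
\mathbb E^F\big[\max_d\{w_d(s)+a_d'U\}\big]=v(s),\qquad
\mathbb E^F\big[\max_d\{\tilde w_d(s)+a_d'U\}\big]\le\tilde v(s). \tag{2}
$$
The Bellman operator is a monotone contraction, so the counterfactual value function is the least solution of the inequality. For weights $\nu\ge0$, minimizing $k=\nu'(\tilde v-v)$ therefore gives the sharp lower bound on the welfare gain.

Call the model *ordered* if
$$
a_d=a_0+c_de\quad\text{for some } e\ne0 \text{ and } 0=c_0<c_1<\dots<c_J. \tag{3}
$$
Every binary model is ordered.

For each map $\mathbf d$ from states to actions, let $C_{\mathbf d}$ be the set of $(u,\theta)$ at which $\mathbf d(s)$ uniquely maximizes $w_d(s)+a_d'u$ in every state. These sets are convex and disjoint, and ties have probability zero. Under (3), the action in every state is a nondecreasing function of the scalar $e'U$. The joint distribution of actions across states is thus the comonotone coupling of the observed CCPs. After cells of probability zero are discarded, this gives Assumption C(i).

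On $C_{\mathbf d}$ the choice indicators are constant and the first maximum in (2) is affine. The second maximum is convex everywhere, so Assumption C(ii) holds. $\square$

**Example 2.2 (State-dependent distributions and matching).** Drop (3), and give each state its own distribution $F_s$ and radius $\delta_s$, as in Appendix A.2 of CC. The cells for $F_s$ are the $J+1$ choice regions at $s$, whose probabilities are observed. Assumption C then holds for each distribution, whatever the number of alternatives.

The case $\beta=0$ covers separable matching with type-specific taste distributions. The marital college premium is a difference of two expected utilities, and each integrand is affine on the relevant cells. $\square$

### 2.2 Main Results

**Theorem 2.1.** *Suppose that Assumptions Φ and C hold. Let $(\theta_0,F_0)$ and $(\theta_1,F_1)$ be feasible, and let $\theta_t=(1-t)\theta_0+t\theta_1$. For each $t\in[0,1]$ there is a feasible pair $(\theta_t,F_t)$ with*
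$$
\begin{aligned}
D(F_t)&\le(1-t)D(F_0)+tD(F_1),\\
\mathbb E^{F_t}[k(U,\theta_t)]&\le(1-t)\,\mathbb E^{F_0}[k(U,\theta_0)]+t\,\mathbb E^{F_1}[k(U,\theta_1)].
\end{aligned}
$$
*Consequently:*

*(i) $\Delta$ is convex, $\underline K_\delta(\theta)$ is jointly convex in $(\theta,\delta)$, and $\underline\kappa_\delta$ is convex in $\delta$.*

*(ii) If $k$ is affine on each cell, then $\overline K_\delta(\theta)$ is jointly concave and $\overline\kappa_\delta$ is concave.*

*The conclusions about the bounds also hold with finitely many distributions $F_s$, each with its own cells and radius, when the expectations in (1) are replaced by sums of expectations over $s$.*

The theorem concerns CC's own criterion functions, so their inner programs can be used unchanged. Every local minimizer of $\underline K_\delta$ with a finite value is a global minimizer.

In Examples 2.1 and 2.2, part (ii) applies to linear functions of payoff parameters and to baseline welfare. It also applies to the value of a reform with behavior held fixed, since the equations that evaluate the baseline decision rule are affine on each cell.

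**Remark 2.1.** Adding $\mathbb E^F[k(U,\theta)]\le0$ to the restrictions preserves Assumption C. The smallest divergence at which a policy ceases to be beneficial is therefore also the infimum of a convex function.

The condition on $f_*$ cannot be weakened. For $r>0$ let
$$
\phi_r(x)=\frac{x^{1+r}-1-(1+r)(x-1)}{r(1+r)},
$$
which generates $L^{1+r}$ divergence, and let $\phi_0(x)=x\log x-x+1$, which generates KL divergence.

**Theorem 2.2.** *Let $\phi=\phi_r$ with $r\ge0$. Then $\Delta$ is convex in every model satisfying Assumption C if and only if Assumption Φ(i) holds for this $r$.*

For KL divergence the condition is exactly log-concavity. A multivariate Student distribution qualifies exactly when $r>0$ and it has at least $1/r$ degrees of freedom.

## 3 Practical Considerations

### 3.1 The MPEC Approach

To speed up computation, CC propose dropping the equilibrium conditions from the inner problem and imposing them afterwards, at the distribution that solves the reduced problem. Proposition 3.1 of their May 2022 version states that this preserves the bounds. That is not true in general.

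Take KL divergence, $F_*=N(0,1)$, $k=U-2\theta$, and the single equilibrium condition $\mathbb E^F[U-\theta]=0$. The attainable means are $|\theta|\le\sqrt{2\delta}$ and the counterfactual equals $-\theta$. Hence $\underline\kappa_\delta=-\sqrt{2\delta}$.

Without the equilibrium condition, the unique inner minimizer is $N(-\sqrt{2\delta},1)$. Imposing the condition at that distribution forces $\theta=-\sqrt{2\delta}$. The shortcut thus returns $+\sqrt{2\delta}$ as the lower bound.

A similar failure occurs when $k$ does not depend on $u$, where the shortcut selects the minimum-divergence distribution. With $k=\theta$ it selects $F_*$ and returns the single point $0$, while the bounds are $\pm\sqrt{2\delta}$.

The shortcut produces feasible pairs, so its interval lies inside the true one. The Bellman conditions should remain in the inner problem, as they do in Theorem 2.1.

### 3.2 Limits of Convexity

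*Unordered alternatives with a common distribution.* Take four alternatives and two static markets, with utilities $U$ and $\theta+U$. Let the shares be $(.25,.25,.25,.25)$ and $(.45,.15,.35,.05)$. The set of agents who choose $j$ in the first market and $i$ in the second has nonempty interior when $i=j$ or $\theta_i>\theta_j$.

At $\theta=(5,4,1,0)$, move mass $.1$ along each of $2\to1$, $4\to1$, and $4\to3$. At $\theta=(5,0,1,4)$, move $.2$ along $4\to1$ and $.1$ along $2\to3$. Reweighting $F_*$ on the corresponding sets shows that $\Delta$ is finite at both points.

At the midpoint $(5,2,1,2)$, alternative 3 gains least, so its share cannot rise (cf. Pakes and Porter, 2024). Thus $\Delta=\infty$ there, and Assumption C(i) cannot be dropped.

*Upper bounds on welfare gains.* These maximize a convex function and are NP-hard in general. Given a graph, let $\theta$ have one coordinate in $[0,1]$ for each vertex, with no effect on baseline payoffs. Give each edge $\{i,j\}$ a static counterfactual binary choice with payoffs $\pm\Lambda(\theta_i-\theta_j)$. With bounded shock variances, the average gain is within a constant of $\Lambda$ times the average of $|\theta_i-\theta_j|$. For $\Lambda$ a large multiple of the number of edges, the upper bound determines the size of a maximum cut.

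*Normalizations.* The equality $\mathbb E^F[U_j^2]=\sigma^2$, used in both of CC's applications, violates Assumption C(ii). Relaxing it to an inequality gives valid outer bounds, which are exact if a solution attains equality. Alternatively, scale can be fixed by a coordinate of $\theta$ or by a cellwise affine moment.

## 4 General State Spaces

### 4.1 Setup

We return to Example 2.1 with an arbitrary measurable state space and a common distribution $F$. Now $\theta$ denotes only the payoff parameters, and $M_d$ and $\tilde M_d$ are Markov kernels. Actions need not be ordered unless we say so. Let
$$
\mathcal N_\delta=\{F: D(F)\le\delta,\ \mathbb E^F[U]=0,\ \mathbb E^F[U_j^2]\le\sigma^2\text{ for all }j\}.
$$
An observation is a triple $(X^0,X,Y)$. The distribution of the state $X^0$ supplies the welfare weights. The action $Y$ is taken in state $X$, and $p(X)$ is its conditional distribution.

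**Assumption D.**

*(i) $\Theta$ is compact and convex, and $\pi_d,\tilde\pi_d$ are bounded and measurable.*

*(ii) $F$ ranges over a weakly closed set $\mathcal N\subseteq\mathcal N_\delta$.*

*(iii) For every bounded measurable $v$, $(1-\beta)\,\mathbb E[v(X^0)]=\mathbb E[v(X)-\beta M_Yv(X)]$.*

*(iv) The set $\mathcal I$ of pairs in $\Theta\times\mathcal N$ whose CCPs at $X$ equal $p(X)$ almost surely is nonempty.*

Part (ii) allows restrictions such as independent or i.i.d. components of $U$. Part (iii) holds with $X^0=X$ if the model is static or the state distribution is stationary. It also holds if $X^0$ is an initial state and $(X,Y)$ is recorded at an independent date equal to $t$ with probability $(1-\beta)\beta^t$.

Fix a constant $B$ such that, throughout $\Theta\times\mathcal N$,
$$
|\pi_d(s)'\theta|\le B,\qquad |\tilde\pi_d(s)'\theta|\le B,\qquad \mathbb E^F\Big[\max_{d,d'}\big((a_d-a_{d'})'U\big)^2\Big]\le B^2 .
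$$
For $w\in\mathbb R^{J+1}$ and a probability vector $q$, define
$$
G_F(w)=\mathbb E^F\big[\max_d\{w_d+a_d'U\}\big],\qquad \psi_F(q)=\inf_w\{G_F(w)-q'w\}.
$$
Because $F$ has a density, $G_F$ is differentiable, and its gradient is the vector of choice probabilities.

The value function $V$ is the bounded solution of $V(s)=G_F(w(s))$, where $w_d(s)=\pi_d(s)'\theta+\beta M_dV(s)$. Let
$$
W(\theta,F)=(1-\beta)\,\mathbb E[V(X^0)],\qquad L(\theta,F)=\mathbb E[\pi_Y(X)'\theta+\psi_F(p(X))].
$$
Here $W$ is optimal welfare per period, and $L$ is the highest welfare attainable with the observed CCPs. Define $\tilde V$ and $\tilde W$ from $(\tilde\pi,\tilde M)$ in the same way.

**Lemma 4.1.** *Suppose that Assumption D holds. Then $\Theta\times\mathcal N$ is compact, with the weak topology on $\mathcal N$, and $W,\tilde W,L$ are continuous on it. Moreover $W\ge L$, with equality exactly on $\mathcal I$.*

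A counterfactual is now any continuous function $\kappa(\theta,F)$. Examples are the gain $\tilde W-W$ and counterfactual CCPs. Its sharp bounds $\underline\kappa$ and $\overline\kappa$ are its minimum and maximum over $\mathcal I$.

### 4.2 A Convex Program for Ordered Models

Under (3), let $Q$ be the quantile function of $e'U$, and let $\mathcal Q_\delta$ collect these functions over $F\in\mathcal N_\delta$. For $j=1,\dots,J$, write $b_j=c_j-c_{j-1}$ and $\tau_j(q)=q_0+\dots+q_{j-1}$. Define
$$
\omega(\tau)=\sum_{j=1}^J b_j\Pr\{\tau_j(p(X))<\tau\}.
$$

**Theorem 4.1.** *Suppose that Assumptions Φ and D hold, the model is ordered, and $\mathcal N=\mathcal N_\delta$. Then:*

*(i) $\mathcal Q_\delta$ is convex. The functions $W$ and $\tilde W$ depend on $F$ only through $Q$ and are convex in $(\theta,Q)$, while*
$$
L(\theta,Q)=\mathbb E[\pi_Y(X)]'\theta+\int_0^1\omega(\tau)Q(\tau)\,d\tau .
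$$

*(ii) The identified set for $(\theta,Q)$ is convex. The sharp lower bound on the welfare gain is the value of the convex program*
$$
\min_{(\theta,Q)\in\Theta\times\mathcal Q_\delta}\ \tilde W(\theta,Q)-L(\theta,Q)\quad\text{subject to}\quad W(\theta,Q)\le L(\theta,Q). \tag{4}
$$

*(iii) The identified set of every continuous counterfactual is the whole interval $[\underline\kappa,\overline\kappa]$.*

Observed choices enter (4) only through one vector and one monotone function on $(0,1)$, whatever the dimension of the state. Baseline welfare equals $L$ on the identified set. Both bounds on it, and on any linear function of $\theta$, are therefore convex programs too.

## 5 Estimation and Inference

We observe $n$ i.i.d. copies of $(X^0,X,Y)$ and write $\mathbb P_n$ for the sample average. Let $\hat p$ be any measurable predictor of the CCPs, fitted on independent data. We first treat the transition kernels as known. Probabilities of events that might not be measurable are read as inner probabilities in coverage statements and outer probabilities in convergence statements.

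### 5.1 Confidence Bounds

For each strictly positive probability vector $q$, fix a vector $w_F(q)$ with $\nabla G_F(w_F(q))=q$. Such a vector exists by Lemma A.2. Define the score
$$
S_F(q,y)=G_F(w_F(q))-w_{F,y}(q).
$$
For the logit model, $S_F(q,y)=-\log q_y$. By the definition of $\psi_F$,
$$
\sum_y p_y\,S_F(q,y)\ge\psi_F(p)\qquad\text{for every } p \text{ and } q. \tag{5}
$$
Replacing $\psi_F(p(X))$ by a score can therefore only increase $L$. An error in the predictor relaxes the constraint $W\le L$ and never invalidates it.

To keep the scores bounded, we round the predictor. Fix a power of two $\bar N\ge J+1$, and let $N$ range over the powers of two in $[J+1,\bar N]$. Set
$$
q_{N,d}(s)=\frac{1+\lfloor(N-J-1)\hat p_d(s)\rfloor}{N},\qquad d\ge1,
$$
and give action $0$ the remaining probability. Every entry satisfies $q_{N,d}\ge\max\{1/N,\,(1-(J+1)/N)\hat p_d\}$. In particular, $q_N(s)$ is within $(J+1)/N$ of $\hat p(s)$ in total variation.

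For $\alpha\in(0,1)$, define
$$
\begin{aligned}
\hat W(\theta,F)&=(1-\beta)\,\mathbb P_n[V(X^0)],\\
\hat L(\theta,F)&=\min_N\Big\{\mathbb P_n\big[\pi_Y(X)'\theta+S_F(q_N(X),Y)\big]+\eta_N\Big\},\\
\eta_N&=B(6+\sqrt N)\sqrt{\log(N/\alpha)/(2n)} .
\end{aligned}
$$
Let $\hat{\mathcal I}=\{(\theta,F)\in\Theta\times\mathcal N:\hat W\le\hat L\}$. Let $\hat{\underline\kappa}$ and $\hat{\overline\kappa}$ be the infimum and supremum of $\kappa$ over $\hat{\mathcal I}$.

The next condition is used only for consistency.

**Assumption M.** *As $n\to\infty$: $\mathbb E[\,\|\hat p(X)-p(X)\|_1\mid\hat p\,]\to_p0$, $\bar N\to\infty$, $\alpha\to0$, and $\log(1/\alpha)/n\to0$.*

With Euclidean states, nearest-neighbor predictors satisfy the first requirement for every distribution of the data (Stone, 1977).

**Theorem 5.1.** *Suppose that Assumption D holds and $\kappa$ is continuous.*

*(i) For every $n$ and every predictor, each pair in $\mathcal I$ belongs to $\hat{\mathcal I}$ with probability at least $1-\alpha$. Hence*
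$$
\Pr(\hat{\underline\kappa}\le\underline\kappa)\ge1-\alpha,\qquad \Pr(\hat{\overline\kappa}\ge\overline\kappa)\ge1-\alpha .
$$

*(ii) If Assumption M also holds, then $\hat{\underline\kappa}\to_p\underline\kappa$ and $\hat{\overline\kappa}\to_p\overline\kappa$.*

The theorem needs neither ordered actions nor Assumption Φ. The fitted logit model may serve as the predictor, and part (i) holds even if that model is false. States in which an action is never observed need no special treatment.

### 5.2 A Finite-Dimensional Convex Implementation

For ordered models, the appendix shows that one may take
$$
S_F(q,y)=\sum_{j=1}^Jb_j\Big[\int_{\tau_j}^1Q(\tau)\,d\tau+\big(\tau_j-1\{y<j\}\big)Q(\tau_j)\Big],\qquad \tau_j=\tau_j(q). \tag{6}
$$
This is linear in $Q$. After rounding, it involves only finitely many quantiles and interval means.

Let $-\infty=z_0<z_1<\dots<z_{\bar N}=\infty$. Let $\mathcal Z_\delta$ be the set of $(z,\mu)\in\mathbb R^{\bar N-1}\times\mathbb R^{\bar N}$ for which some $F\in\mathcal N_\delta$ satisfies, for every $i$,
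$$
F\{z_{i-1}<e'U<z_i\}=1/\bar N,\qquad \mathbb E^F[e'U\mid z_{i-1}<e'U<z_i]=\mu_i. \tag{7}
$$
Membership in $\mathcal Z_\delta$ is a minimum-divergence problem that does not involve the states.

Define $\hat L^\circ$ like $\hat L$, replacing $Q(\tau_j)$ in (6) by $z_{\bar N\tau_j}$ and the integral by $\bar N^{-1}\sum_{i>\bar N\tau_j}\mu_i$. Define $\hat W^\circ$ like $\hat W$, replacing $G_F$ in the Bellman equation by
$$
G^\circ(w)=\frac1{\bar N}\sum_{i=1}^{\bar N}\max_d\{w_d+c_d\mu_i\}.
$$
Let $\hat{\tilde W}{}^\circ$ be its counterfactual analogue, and set
$$
\hat{\underline\kappa}^\circ=\inf_{\theta\in\Theta,\ (z,\mu)\in\mathcal Z_\delta}\ \hat{\tilde W}{}^\circ-\hat L^\circ\quad\text{subject to}\quad\hat W^\circ\le\hat L^\circ. \tag{8}
$$

**Theorem 5.2.** *Suppose that the conditions of Theorem 4.1 hold, and let $\kappa=\tilde W-W$. Then:*

*(i) Problem (8) is a convex program in $\dim\theta+2\bar N-1$ variables.*

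*(ii) For every $n$ and every predictor, $\Pr(\hat{\underline\kappa}^\circ\le\underline\kappa)\ge1-2\alpha$.*

*(iii) If Assumption M also holds, then $\hat{\underline\kappa}^\circ\to_p\underline\kappa$.*

The discretization errs in the conservative direction, so part (ii) holds for every $\bar N$. Evaluating (8) at a point still requires solving the baseline and counterfactual dynamic programs.

**Remark 5.1 (Estimated transitions).** Suppose that, with probability at least $1-\alpha'$, estimates of $M_d(\cdot|s)$ and $\tilde M_d(\cdot|s)$ are within total variation $\rho$ of the truth for all $d$ and $s$. Every value function above has oscillation at most $3B/(1-\beta)$. By contraction, using the estimates changes $(1-\beta)$ times any of them by at most $3B\beta\rho/(1-\beta)$ on that event.

Add this amount to each $\eta_N$. The coverage probabilities in Theorems 5.1 and 5.2 then fall by at most $\alpha'$, and consistency holds if $\rho\to0$ and $\alpha'\to0$.

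## 6 Conclusion

When the data determine the probabilities of convex cells, the model is suitably convex on them, and the reference density is log-concave, global sensitivity analysis with the standard divergences is a convex problem. In binary and ordered dynamic models with linear payoffs, this extends to arbitrary state spaces and to finite-sample lower confidence bounds on welfare gains.

The confidence bounds use worst-case ranges and may be wide in moderate samples. We have not established their rate of convergence or recomputed CC's empirical results.

## Appendix A: Proofs of Main Results

### A.1 Proofs for Section 2

We use the following facts from McCann (1995) and McCann (1997, Proposition 1.3 and Section 4). Let $\rho_0$ and $\rho_1$ be nonnegative integrable functions on $\mathbb R^m$ with the same positive mass.

- There is a map $T$, the gradient of a convex function, that pushes $\rho_0$ forward to $\rho_1$.
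- Its Alexandrov derivative $A(u)$ exists and is symmetric positive definite for $\rho_0$-almost every $u$.
- For each $t\in[0,1]$, the map $T_t(u)=(1-t)u+tT(u)$ pushes $\rho_0$ forward to a density $\rho_t$ satisfying
$$
\rho_t(T_t(u))\det\big((1-t)I+tA(u)\big)=\rho_0(u)\qquad\rho_0\text{-a.e.} \tag{9}
$$

**Lemma A.1.** *Suppose that Assumption Φ holds and $D(F_0),D(F_1)<\infty$. For each $t\in[0,1]$, let $E_1^t,\dots,E_I^t$ be disjoint Borel sets with $(1-t)E_i^0+tE_i^1\subseteq E_i^t$. Suppose $F_0(E_i^0)=F_1(E_i^1)=q_i>0$ and $\sum_iq_i=1$.*

*Then there is a coupling $(U_0,U_1)$ of $F_0$ and $F_1$, concentrated on $\bigcup_iE_i^0\times E_i^1$, such that for every $t$ the law $F_t$ of $U_t=(1-t)U_0+tU_1$ satisfies $D(F_t)\le(1-t)D(F_0)+tD(F_1)$.*

**Proof.** On $E_i^0$, let $T$ be the map above between the restrictions of $F_0$ to $E_i^0$ and of $F_1$ to $E_i^1$. Take $U_0\sim F_0$ and $U_1=T(U_0)$.

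At time $t$, the $i$th transported piece lies in $E_i^t$. The pieces are therefore mutually singular, and the density $f_t$ of $F_t$ agrees almost everywhere on $E_i^t$ with the density of that piece. By (9), the likelihood ratio $f_t/f_*$ at $T_t(u)$ equals $1/y_t(u)$ for $F_0$-almost every $u$, where
$$
y_t(u)=\frac{f_*(T_t(u))\,\det\big((1-t)I+tA(u)\big)}{f_0(u)} .
$$
Since $\phi(f_t/f_*)-\phi(0)$ vanishes where $f_t=0$,
$$
D(F_t)-\phi(0)=\int H(f_*/f_t)\,dF_t=\int H(y_t(u))\,dF_0(u). \tag{10}
$$
The negative parts are integrable because $\phi\ge0$. It suffices to show that $H(y_t(u))$ is convex in $t$.

If $r=0$, then $-\log y_t(u)$ is convex in $t$, because $\log f_*$ and $\log\det$ are concave.

If $r>0$, write
$$
y_t(u)^{-r}=f_0(u)^r\,a(t)^{1+mr}\,b(t)^{-mr},
$$
where $a(t)=f_*(T_t(u))^{-r/(1+mr)}$ and $b(t)=\det((1-t)I+tA(u))^{1/m}$. Here $a$ is convex by Assumption Φ(i), and $b$ is concave by Minkowski's determinant inequality. The perspective function $(a,b)\mapsto b\,(a/b)^{1+mr}$ is convex, increasing in $a$, and decreasing in $b$. Hence $y_t(u)^{-r}$ is convex in $t$.

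Finally, $(\phi(x)-\phi(0))/x$ is nondecreasing in $x$, so $H$ is nonincreasing in $y$. By Assumption Φ(ii), it is thus a convex nondecreasing function of $y^{-r}$, or of $-\log y$ when $r=0$. So $H(y_t(u))$ is convex in $t$, and (10) gives the result. $\blacksquare$

**Proof of Theorem 2.1.** Let $E_i^t=\{u:(u,\theta_t)\in C_i\}$. These sets satisfy the hypotheses of Lemma A.1 by Assumption C, which gives the divergence inequality.

Under the resulting coupling, $(U_0,\theta_0)$ and $(U_1,\theta_1)$ lie almost surely in the same cell, and so does $(U_t,\theta_t)$. Hence, for $g$ equal to $k$ or to an entry of $g_1$ or $g_2$,
$$
g(U_t,\theta_t)\le(1-t)\,g(U_0,\theta_0)+t\,g(U_1,\theta_1), \tag{11}
$$
with equality if $g$ is affine on the cells.

The right side is integrable. The left side is bounded below by an integrable variable, because a finite convex function on a convex set has an affine minorant and there are finitely many cells. Taking expectations in (11) proves feasibility and the inequality for $k$.

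Applying this construction to nearly optimal feasible pairs proves (i). Applying (i) to $-k$ proves (ii). With several distributions, apply Lemma A.1 to each and sum the expectations of (11). $\blacksquare$

**Proof of Theorem 2.2.** For $\phi_r$ we have $H(y)=(y^{-r}-1-r)/(r(1+r))$ when $r>0$, and $H(y)=-\log y-1$ when $r=0$. So Assumption Φ(ii) holds, and sufficiency follows from Theorem 2.1.

For necessity, let $\theta=(x,\ell)\in\mathbb R^m\times(0,\infty)$, and let $E(x,\ell)$ be the open cube with center $x$ and side $\ell$. Take $k=0$ and the single restriction $F(E(x,\ell))=1$. Assumption C holds with one cell. By Jensen's inequality, the divergence is minimized by conditioning $F_*$ on the cube. Thus
$$
\Delta(x,\ell)=\phi(0)+H\big(F_*(E(x,\ell))\big).
$$

Suppose $\Delta$ is convex. Continuity of $f_*$ gives $\epsilon^{-m}F_*(E(x,\epsilon\ell))\to f_*(x)\ell^m$ as $\epsilon\downarrow0$, and pointwise limits of convex functions are convex. When $r=0$, it follows that $-\log f_*$ is convex.

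When $r>0$, it follows that $f_*(x)^{-r}\ell^{-mr}$ is jointly convex in $(x,\ell)$. Partial minimization preserves convexity, and
$$
\inf_{\ell>0}\{f_*(x)^{-r}\ell^{-mr}+\ell\}
$$
is a positive constant times $f_*(x)^{-r/(1+mr)}$. $\blacksquare$

### A.2 Proofs for Section 4

We use weak lower semicontinuity of $D$ (Ambrosio, Gigli, and Savaré, 2008, Section 9.4). Since $U$ has mean zero,
$$
\max_dw_d\le G_F(w)\le\max_dw_d+B. \tag{12}
$$
It follows that $(1-\beta)V$ and $(1-\beta)\tilde V$ take values in $[-B,2B]$.

**Proof of Lemma 4.1.** The second-moment bound makes $\mathcal N$ tight and $|U|$ uniformly integrable over it. So $\mathcal N$ is weakly compact, and weak convergence in it is equivalent to convergence in the 1-Wasserstein distance $\mathsf W_1$.

For all $w$, $|G_F(w)-G_{F'}(w)|\le\max_d|a_d|\,\mathsf W_1(F,F')$. The same bound holds for $\psi_F-\psi_{F'}$. By contraction, $V$ and $\tilde V$ are Lipschitz in $(\theta,F)$ in the supremum norm. This proves continuity.

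Apply Assumption D(iii) to $V$, and use $\beta M_YV(X)=w_Y(X)-\pi_Y(X)'\theta$. This gives
$$
W-L=\mathbb E\big[G_F(w(X))-p(X)'w(X)-\psi_F(p(X))\big].
$$
The integrand is nonnegative. It vanishes exactly when $w(X)$ minimizes the differentiable convex function $w\mapsto G_F(w)-p(X)'w$, that is, when $\nabla G_F(w(X))=p(X)$. $\blacksquare$

**Proof of Theorem 4.1.**

*Step 1: $\mathcal Q_\delta$ is convex.* Take $F_0,F_1\in\mathcal N_\delta$ with quantile functions $Q_0,Q_1$, and let $Q_t=(1-t)Q_0+tQ_1$. For an integer $I\ge2$, apply Lemma A.1 to the slabs
$$
E_i^t=\{u:Q_t((i-1)/I)<e'u<Q_t(i/I)\},
$$
with the extreme endpoints read as $\mp\infty$. Let $R_0$ and $R_1$ be the ranks of $e'U_0$ and $e'U_1$, obtained by applying their distribution functions. The resulting coupling has $|R_0-R_1|\le1/I$.

These couplings have fixed marginals, so a subsequence converges weakly as $I\to\infty$. The ranks are continuous functions of $(U_0,U_1)$, so $R_0=R_1$ under the limit. Hence $e'U_t=Q_t(R_0)$ has quantile function $Q_t$.

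Lower semicontinuity gives $D(F_t)\le\delta$ for the law $F_t$ of $U_t$ under the limit. Averaging preserves the zero mean and the second-moment bounds. Thus $F_t\in\mathcal N_\delta$ and $Q_t\in\mathcal Q_\delta$.

*Step 2: $W$ and $\tilde W$ are convex.* Since $\mathbb E^F[a_0'U]=0$,
$$
G_F(w)=\int_0^1\max_d\{w_d+c_dQ(\tau)\}\,d\tau .
$$
This is jointly convex in $(w,Q)$ and nondecreasing in $w$. Starting value iteration at zero, every iterate is therefore convex in $(\theta,Q)$ at each state. The limits $V$ and $\tilde V$ inherit this property.

*Step 3: $L$ is linear.* For strictly positive $q$, put $w_d=-\sum_{j\le d}b_jQ(\tau_j(q))$. Action $j$ is preferred to $j-1$ exactly when $e'U>Q(\tau_j(q))$. These thresholds increase in $j$, so $\nabla G_F(w)=q$. Consequently $\psi_F(q)=G_F(w)-q'w$ is the expected shock of the chosen action:
$$
\psi_F(q)=\sum_{j=1}^Jb_j\int_{\tau_j(q)}^1Q(\tau)\,d\tau. \tag{13}
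$$
The function $\psi_F$ is finite, concave, and upper semicontinuous, so it is continuous along segments. Thus (13) extends to the boundary of the simplex. Fubini's theorem gives the formula for $L$, proving (i). Adding $q'w-w_y$ to (13) gives (6).

*Step 4.* By Lemma 4.1, the identified set is $\{W\le L\}$, and $\tilde W-W=\tilde W-L$ on it. This proves (ii).

For two pairs in $\mathcal I$, the path $(\theta_t,F_t)$ from Step 1 is continuous and remains in $\mathcal I$ by (ii). So $\mathcal I$ is compact and connected, which proves (iii). $\blacksquare$

### A.3 Proofs for Section 5

**Lemma A.2.** *Let $F\in\mathcal N$, and let $q$ be a probability vector with entries at least $1/N$. Then $\nabla G_F(w)=q$ has a solution. For every solution, $0\le S_F(q,y)\le B(1+\sqrt N)$. Moreover, for every probability vector $p$, with $x=\|q-p\|_1/2$,*
$$
\sum_yp_yS_F(q,y)-\psi_F(p)\le B\big(\sqrt x+\sqrt N\,x\big).
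$$

**Proof.** The function $G_F(w)-q'w$ is unchanged when a constant is added to all entries of $w$. By (12), it is at least $(\max_dw_d-\min_dw_d)/N$. It therefore has a minimizer, which solves the equation.

At any solution, action $d$ is chosen with probability at least $1/N$. On that event, $(a_d-a_{d'})'U\ge w_{d'}-w_d$ for every $d'$. Chebyshev's inequality gives $\max_dw_d-\min_dw_d\le B\sqrt N$. Together with (12), this bounds the score.

The left side of the last claim equals $\psi_F(q)-\psi_F(p)+(q-p)'w$, and $(q-p)'w\le B\sqrt N\,x$.

To bound the remaining term, let $Y_1$ be the action chosen at $w$. Then $Y_1\sim q$ and $\psi_F(q)=\mathbb E[a_{Y_1}'U]$. Using auxiliary randomization, construct $Y_2\sim p$ with $\Pr(Y_2\ne Y_1)=x$. Every $\bar w$ satisfies $G_F(\bar w)\ge p'\bar w+\mathbb E[a_{Y_2}'U]$. By the Cauchy–Schwarz inequality,
$$
\psi_F(p)\ge\mathbb E[a_{Y_2}'U]\ge\psi_F(q)-B\sqrt x. \qquad\blacksquare
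$$

**Proof of Theorem 5.1.** Expectations are conditional on $\hat p$.

*Step 1: Coverage.* Fix $(\theta,F)\in\mathcal I$ and let
$$
\xi_N=(1-\beta)V(X^0)-\pi_Y(X)'\theta-S_F(q_N(X),Y).
$$
By (5) and Lemma 4.1, $\mathbb E[\xi_N]\le W-L=0$. By (12) and Lemma A.2, $\xi_N$ lies in an interval of length $3B+2B+B(1+\sqrt N)$. Hoeffding's inequality gives $\Pr(\mathbb P_n\xi_N>\eta_N)\le\alpha/N$.

The reciprocals of $2,4,8,\dots$ sum to one, so $\hat W\le\hat L$ with probability at least $1-\alpha$. Apply this to pairs attaining $\underline\kappa$ and $\overline\kappa$, which exist by compactness. This proves (i).

*Step 2: A uniform bound.* We show that for every $\epsilon>0$, with probability tending to one,
$$
\sup(\hat L-L)\le\epsilon\qquad\text{and}\qquad\sup|\hat W-W|\le\epsilon. \tag{14}
$$
The suprema run over $\Theta\times\mathcal N$ and over all admissible choices of the vectors $w_F(q)$.

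The functions $V$ form a compact set in the supremum norm, by the proof of Lemma 4.1. The second bound follows from the law of large numbers applied to a finite net. The same argument applies to $\tilde V$.

For the first bound, fix a power of two $N\ge J+1$. Eventually $N\le\bar N$, and $\eta_N\to0$. The average of $\pi_Y(X)'\theta$ converges uniformly over $\Theta$.

The pair $(q_N(X),Y)$ takes values in a finite set that does not depend on $n$. By Chebyshev's inequality, its empirical frequencies differ from its conditional probabilities by $o_p(1)$. Every score is a function of this pair bounded by $B(1+\sqrt N)$. So the sample and population means of the scores differ by $o_p(1)$ uniformly.

By Assumption M, the mean total variation distance between $q_N(X)$ and $p(X)$ is at most $(J+1)/N+o_p(1)$. Lemma A.2 and Jensen's inequality now give
$$
\sup(\hat L-L)\le\frac{B\,(\sqrt{J+1}+J+1)}{\sqrt N}+o_p(1).
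$$
Since $N$ may be taken arbitrarily large, (14) follows.

*Step 3: Consistency.* Let $\underline\kappa(\epsilon)$ be the minimum of $\kappa$ over $\{W-L\le\epsilon\}$. By compactness and continuity, $\underline\kappa(\epsilon)\to\underline\kappa$ as $\epsilon\downarrow0$.

On the event (14), $\hat{\mathcal I}\subseteq\{W-L\le2\epsilon\}$, so $\hat{\underline\kappa}\ge\underline\kappa(2\epsilon)$. By Step 1, $\hat{\underline\kappa}\le\underline\kappa$ with probability tending to one. This proves consistency of the lower bound. Replacing $\kappa$ by $-\kappa$ gives the upper bound. $\blacksquare$

**Proof of Theorem 5.2.**

*Step 1: Convexity.* Treat $(z,\mu)$ as a parameter. The cells $\{z_{i-1}<e'u<z_i\}$ are convex and disjoint in $(u,z,\mu)$. The restrictions (7) can be written using their indicators and the functions $(e'u-\mu_i)1\{z_{i-1}<e'u<z_i\}$, all of which are affine on each cell. The normalizations defining $\mathcal N_\delta$ also satisfy Assumption C(ii). Theorem 2.1 therefore shows that $\mathcal Z_\delta$ is convex.

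The function $\hat L^\circ$ is a minimum of affine functions, so it is concave. The functions $\hat W^\circ$ and $\hat{\tilde W}{}^\circ$ are convex by the argument in Step 2 of the proof of Theorem 4.1. This proves (i).

*Step 2: Discretization.* Take any $(z,\mu)\in\mathcal Z_\delta$ and an associated $F$. Each $N$ divides $\bar N$. For a rounded vector $q$, the choice $w_d=-\sum_{j\le d}b_jz_{\bar N\tau_j(q)}$ is therefore defined, and it solves $\nabla G_F(w)=q$. So $\hat L^\circ$ equals $\hat L(\theta,F)$ for an admissible choice of $w_F$.

Jensen's inequality on each interval gives $G^\circ\le G_F$. The function $x\mapsto\max_d\{w_d+c_dx\}$ is $c_J$-Lipschitz and is affine on all but at most $J$ of the intervals. Those intervals have total probability at most $J/\bar N$, and $c_J^2\,\mathbb E^F[(e'U)^2]\le B^2$. The Cauchy–Schwarz inequality gives $G_F-G^\circ\le B\sqrt{J/\bar N}$.

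Let $V^\circ$ solve the Bellman equation with $G^\circ$. By monotonicity and contraction,
$$
0\le(1-\beta)(V-V^\circ)\le B\sqrt{J/\bar N}. \tag{15}
$$
The same bound holds for the counterfactual value functions.

*Step 3: Coverage.* Take $(\theta,F)\in\mathcal I$ attaining $\underline\kappa$, and let $(z,\mu)$ be its quantiles and interval means. By (15) and Theorem 5.1(i), this point is feasible for (8) with probability at least $1-\alpha$.

Let $\tilde\xi_N$ be $\xi_N$ with $\tilde V$ in place of $V$. It has the same range bound, and $\mathbb E[\tilde\xi_N]\le\tilde W-L=\underline\kappa$. By (15), Hoeffding's inequality, and the union bound,
$$
\hat{\tilde W}{}^\circ-\hat L^\circ\le\max_N\{\mathbb P_n\tilde\xi_N-\eta_N\}\le\underline\kappa
$$
with probability at least $1-\alpha$. Intersecting the two events proves (ii).

*Step 4: Consistency.* Fix $\epsilon>0$. Combine (14), its counterfactual analogue, and (15). With probability tending to one, every feasible point of (8) and its associated $F$ satisfy
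$$
W-L\le3\epsilon,\qquad \hat{\tilde W}{}^\circ-\hat L^\circ\ \ge\ \tilde W-L-3\epsilon\ \ge\ \tilde W-W-3\epsilon .
$$
Hence $\hat{\underline\kappa}^\circ\ge\underline\kappa(3\epsilon)-3\epsilon$. Letting $\epsilon\downarrow0$ and using (ii) with $\alpha\to0$ proves (iii). $\blacksquare$

## References

Ambrosio, L., N. Gigli, and G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures* (2nd ed.). Birkhäuser.

Arcidiacono, P. and R. A. Miller (2011). Conditional choice probability estimation of dynamic discrete choice models with unobserved heterogeneity. *Econometrica* 79, 1823–1867.

Blondel, M., A. F. T. Martins, and V. Niculae (2020). Learning with Fenchel–Young losses. *Journal of Machine Learning Research* 21(35), 1–69.

Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica* 6, 111–136.

Buchholz, N., M. Shum, and H. Xu (2021). Semiparametric estimation of dynamic discrete choice models. *Journal of Econometrics* 223, 312–327.

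Chen, E. (2026). Robust structural estimation under misspecified latent-state dynamics. arXiv:2510.22347.

Chiong, K. X., A. Galichon, and M. Shum (2016). Duality in dynamic discrete-choice models. *Quantitative Economics* 7, 83–115.

Christensen, T. and B. Connault (2023). Counterfactual sensitivity and robustness. *Econometrica* 91, 263–298. Numbering follows arXiv:1904.00989, version of May 2022.

Gu, J. and T. M. Russell (2024). Wasserstein-robust counterfactuals. Working paper.

Hotz, V. J. and R. A. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies* 60, 497–529.

Kaido, H. and Y. Zhang (2025). Universal inference for incomplete discrete choice models. arXiv:2501.17973.

Lott, J. and C. Villani (2009). Ricci curvature for metric-measure spaces via optimal transport. *Annals of Mathematics* 169, 903–991.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal* 80, 309–323.

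McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics* 128, 153–179.

Norets, A. and X. Tang (2014). Semiparametric inference in dynamic binary choice models. *Review of Economic Studies* 81, 1229–1262.

Ohta, S. (2016). $(K,N)$-convexity and the curvature-dimension condition for negative $N$. *Journal of Geometric Analysis* 26, 2067–2096.

Pakes, A. and J. Porter (2024). Moment inequalities for multinomial choice with fixed effects. *Quantitative Economics* 15, 1–25.

Pratt, J. W. (1981). Concavity of the log likelihood. *Journal of the American Statistical Association* 76, 103–106.

Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica* 55, 999–1033.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66, 783–801.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5, 595–620.

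Wasserman, L., A. Ramdas, and S. Balakrishnan (2020). Universal inference. *Proceedings of the National Academy of Sciences* 117, 16880–16890.
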